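# A Speed Limit for the Singular Distribution: Why Spectra Freeze While Weights Keep Moving

Claude

*Autonomous unpublished manuscript*

## Abstract

In language model pre-training, the normalized singular values of the weight matrices stop changing long before the matrices do, at about the time the loss curve flattens. Zhang et al. (2026) named this effect the Stability of Singular Distribution (SoSD). We prove it for Langevin training, at any depth and on any data, with no convexity, margin or mixing assumption. The main result is a speed limit along a single run. The angle through which the spectrum turns is bounded in terms of the loss decrease, net of the information stored in the weights, up to a remainder of order $(\log d/d^2)^{1/3}$ for $d\times d$ matrices. Both terms are optimal. For Transformers we also prove that the matrices become nearly orthogonal to their earlier values during windows in which their spectra stay fixed. The converse fails: a frozen spectrum does not limit how far the loss can fall. AdamW and Muon reduce to our model in the limit of small steps and dominant isotropic gradient noise.

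## 1. Introduction

The loss of a large language model falls quickly at first and then improves slowly for most of pre-training. Zhang et al. (2026) found a spectral counterpart of this pattern in GPT-2 and LLaMA. When the slow phase begins, the singular values of each weight matrix are already almost proportional to their final values, although the matrix is still far from its final direction. They saw this under several schedules, with and without weight decay, and for both AdamW and Muon.

Their analysis treats one attention layer and bounds a single step of the normalized spectrum by $O(\eta/\|W\|)$. The normalized matrix $W/\|W\|$ obeys the same bound, and small steps can add up to a large displacement. The central observation therefore remains unexplained:

> *Why does the spectrum stand still while the matrix moves, and why does this begin when the loss slows down?*

We answer this question for gradient descent with isotropic noise. The motion of the weights has a part that looks the same when time is reversed, and a part that does not. The first part can carry a matrix far at no cost in loss. It barely moves the spectrum, because a sorted list of $d$ numbers can be described to fixed relative accuracy with $O(\log d)$ bits. The second part can move the spectrum, but it must be paid for by a decrease of the loss. Our contributions are the following.

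1. **A sharp speed limit.** For every smooth nonnegative loss and every schedule, we bound the displacement of the singular distribution over an arbitrary time window (Theorem 4.3). The leading constant, the exponent of the remainder and its logarithm are optimal (Theorem 4.4).

2. **SoSD for Transformers of any depth.** We prove that Transformer weights keep turning on every dataset (Theorem 4.7). With weight decay, the matrices decorrelate while their spectra stay fixed in all but finitely many windows. The loss decrease controls the number of exceptions (Theorem 4.8).

3. **Consequences for training.** Spectral stability is not a bottleneck for the loss, even in the one-layer model (Proposition 4.10). We also describe how schedules, weight decay, AdamW and Muon enter the bound (Section 5).

## 2. Related Work

**Spectral Dynamics of Weights.** Early settling of query and key spectra was also reported by Ndubuaku et al. (2026). Aarts et al. (2024) relate noisy training to Dyson Brownian motion. Olsen et al. (2025) derive equations for the singular values under isotropic noise, and analyze them for negligible gradients or a quadratic spectral surrogate of the loss. Portilheiro et al. (2026) study long-time Langevin distributions under symmetries, including the singular values of linear networks. We keep the loss arbitrary and compare two times in one run.

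**Thermodynamic Speed Limits.** The closest results are those of Seroussi et al. (2023) and Okanohara (2026), which rest on the formula of Benamou and Brenier (2000). They bound the Wasserstein distance between the *laws* of the weights at two times by the entropy produced in between. Such a bound does not control a single run: at equilibrium the law is constant while each run wanders. We show that a single-run bound does hold for the spectrum, and we find its sharp error. The budget "initial loss divided by temperature" also appears in the generalization bounds of Harel et al. (2025).

**Probabilistic Tools.** We use time reversal under finite entropy (Föllmer, 1986; Léonard, 2012) and the forward–backward martingales of Lyons and Zheng (1988). Naor et al. (2006) used the latter idea to bound displacements of reversible chains. Cube-root concentration of empirical distributions is known under Poincaré and log-Sobolev inequalities (Bobkov and Götze, 2010), which we do not assume. Diffusion along symmetries was studied in two-layer linear networks by Pashakhanloo and Koulakov (2023).

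## 3. Measuring the Stability of the Singular Distribution

Let $\theta=(W^1,\dots,W^m)\in\mathbb R^N$ collect all parameters, with vectors treated as one-row matrices. Unmarked norms are Euclidean or Frobenius. Write $\sigma(W)$ for the nonincreasing vector of singular values, and $\Sigma^\ell_t=\sigma(W^\ell_t)$. The singular distribution $\hat\Sigma^\ell_t$ is this vector divided by its sum.

The experiments of Zhang et al. record the angle between spectra at two times, which does not depend on the normalization. We bound that angle.

**Definition 3.1 (Spectral Displacement).** For $s<t$, let
$$
\mathcal D(s,t)^2=\frac{1}{\mathbb E\|\theta_s\|^2}\;\mathbb E\sup_{s\le r\le t}\sum_{\ell=1}^m\|W_s^\ell\|^2\sin^2\angle(\Sigma^\ell_s,\Sigma^\ell_r).
$$
The expectation is over initialization and training noise. An angle with the zero vector is taken to be $\pi/2$.

Thus $0\le\mathcal D\le1$. A small value means that, in most runs, the spectra stay aligned with their starting values throughout the window.

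If $W^\ell$ has $d_\ell$ singular values, we put
$$
\Lambda=\sum_{\ell=1}^m\big(1+\lfloor\log_2d_\ell\rfloor\big).
$$
For $d\times d$ matrices, $\Lambda/N\asymp(\log d)/d^2$ at any depth. In the theorems, $C$ and $c$ are absolute positive constants.

## 4. Theoretical Analysis

### 4.1 Setup

**Model and Loss Function.** The loss $\mathcal L:\mathbb R^N\to[0,\infty)$ is any smooth function. An example is the cross-entropy of a Transformer with smooth activations and regularized normalization layers on a finite dataset.

**Optimization.** The parameters follow
$$
d\theta_t=-\big(\nabla\mathcal L(\theta_t)+\lambda\theta_t\big)\,dt+\sqrt{2T_t}\,dB_t. \tag{1}
$$
Here $\lambda\ge0$ is the weight decay, and the temperature $T_t>0$ is piecewise constant. Since $\mathcal L\ge0$, solutions do not explode, by the volume test of Grigor'yan (2009, Theorem 11.8).

**Summary Quantities.** Define
$$
\bar{\mathcal L}_t=\mathbb E\mathcal L(\theta_t),\qquad \rho_t^2=\frac{\mathbb E\|\theta_t\|^2}{N},\qquad J_t=\mathrm{KL}\big(\theta_t\,\|\,\mathcal N(0,\rho_t^2I)\big).
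$$
The *stored information* $J_t$ measures how far the weights are from Gaussian noise of the same size. The *clock* and the *dissipation* of a window are
$$
\tau(s,t)=\int_s^t\frac{T_r}{\rho_r^2}\,dr,
$$
$$
\Phi(s,t)=\int_s^t\frac1{T_r}\Big(-\bar{\mathcal L}'_r+\frac{\rho_r'}{\rho_r}\,\mathbb E\langle\theta_r,\nabla\mathcal L(\theta_r)\rangle\Big)dr-(J_t-J_s). \tag{2}
$$

The clock is the continuous form of half the sum of squared relative step lengths. Noise alone turns a matrix through a constant angle in one unit of clock. The bracket in (2) is the rate of loss decrease, not counting the part caused by a uniform rescaling of the weights. Both $\tau$ and $\Phi$ are additive over adjacent windows.

### 4.2 The Speed Limit

**Assumption 4.1 (Finite Energy).** The initialization has finite differential entropy. The quantities $\mathbb E\|\theta_0\|^2$, $\mathbb E\mathcal L(\theta_0)$ and $\mathbb E\int_0^t\|\nabla\mathcal L(\theta_r)\|^2dr$ are finite for all $t$.

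**Remark 4.2.** Only finiteness is needed, and no constant below depends on these values. Lemma A.5 verifies the assumption for Gaussian initialization, constant temperature, $\lambda>0$ and gradients of polynomial growth. This covers the Transformer losses above.

**Theorem 4.3 (Speed Limit for the Singular Distribution).** *Under Assumption 4.1, every window $[s,t]$ satisfies $\Phi\ge0$ and*
$$
\boxed{\;\mathcal D\le\sqrt{\frac{\tau\,\Phi}{N}}+C\Big(\frac{\tau\Lambda}{N}\Big)^{1/3}.\;}
$$

The proof is in Appendix B. At constant temperature, the first term compares the net loss decrease with the *thermal energy* $NT$. To move the spectra appreciably in one unit of clock, training must dissipate a constant fraction of this energy. Without dissipation, the spectra of $d\times d$ matrices stay fixed for any clock time $o(d^2/\log d)$.

Only increments of $J$ enter the bound. The frozen spectrum may therefore be far from the Marchenko–Pastur law, and it may differ between runs.

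**Theorem 4.4 (Sharpness).** *Consider a single $d\times d$ matrix and quadratic losses.*

1. *The coefficient $1$ of $\sqrt{\tau\Phi/N}$ cannot be reduced, whatever the value of $C$.*
2. *For all large $d$ and every integer $1\le q\le d^{2/3}$, there are a stationary process (1) and a window with*
$$
\Phi=0,\qquad \tau\Lambda/N\asymp q^{-3},\qquad \mathcal D\ge c/q .
$$

The proof is in Appendix C. We turn next to the motion of the matrices themselves.

**Assumption 4.5 (Rotation Symmetry).** Some of the parameters can be arranged into a matrix $\Theta$ with $k\ge3$ rows such that $\mathcal L$ is invariant under $\Theta\mapsto R\Theta$ for all $R\in O(k)$.

**Remark 4.6.** This property comes from the architecture and holds for all data.

- In the model of Zhang et al., take $\Theta=[W_Q^\top\ W_K^\top]$ and $k=d$.
- In multi-head attention, take the value and output blocks of one head, with $k$ the head dimension.
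- In a pre-norm Transformer with gain-free RMSNorm, the residual stream can be rotated (Ashkboos et al., 2024). Then $\Theta$ contains every weight matrix, and $k$ is the model width.

**Theorem 4.7 (The Matrices Keep Moving).** *Suppose Assumptions 4.1 and 4.5 hold, and let $W$ be any nonempty block of columns of $\Theta$. Let $\kappa\ge1$ satisfy $\mathbb E\|\Theta_r\|_{\rm op}^2\le\mathbb E\|\theta_r\|^2/\kappa$ on $[s,t]$. Then*
$$
\mathbb E\cos^2\angle(W_s,W_t)\le\frac1k+\sqrt{\frac{N}{k\kappa\,\tau(s,t)}} .
$$

The proof is in Appendix D. The choice $\kappa=1$ is always allowed, and in general $\kappa$ plays the role of a stable rank.

The matrices thus forget their direction within clock time of order $N/(k\kappa)$. Without dissipation, their spectra persist for clock time of order $N/\Lambda$. For a fixed number of $d\times d$ matrices and $k=d$, the ratio of these times is at least of order $d/\log d$. It is at least of order $d^2/\log d$ when $\kappa\asymp d$.

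### 4.3 Two-Phase Analysis

The next theorem combines the two bounds. With $\kappa=1$, it assumes nothing about the training trajectory.

**Theorem 4.8 (Two-Phase Dynamics).** *Let $\mathcal L$ satisfy Assumption 4.5 and have a gradient of polynomial growth. Let $T$ be constant, $\lambda>0$, and $\theta_0\sim\mathcal N(0,\rho_0^2I)$ with $\rho_0>0$. Put*
$$
K_0=\mathrm{KL}\big(\mathcal N(0,\rho_0^2I)\,\|\,\mathcal N(0,(T/\lambda)I)\big).
$$
*Fix $\varepsilon\in(0,1)$ and a $\kappa$ that is valid at all times. Cut $[0,\infty)$ into consecutive windows of clock length $N/(k\kappa\varepsilon^2)$; there are infinitely many. Call a window fast if $\Phi>k\kappa\varepsilon^4$, and slow otherwise.*

1. ***Phase I (fast windows).*** *The number of fast windows completed by time $t$ is at most*
$$
\frac1{k\kappa\varepsilon^4}\Big(\frac{\bar{\mathcal L}_0-\bar{\mathcal L}_t}{T}+K_0\Big).
$$
*In particular, their total number is finite.*

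2. ***Phase II (slow windows).*** *On every slow window $[s,t]$, with $W$ as in Theorem 4.7,*
$$
\mathcal D(s,t)\le\varepsilon+C\Big(\frac{\Lambda}{k\kappa\varepsilon^2}\Big)^{1/3},
\qquad
\mathbb E\cos^2\angle(W_s,W_t)\le\varepsilon+\frac1k .
$$

The proof is in Appendix E. For a wide network, Phase II is the observed effect: each spectrum is nearly parallel to its earlier value, while the matrix is nearly orthogonal to its earlier value. The fast windows need not all come first, since a general loss can drop again after a plateau.

Zhang et al. analyze training without weight decay, assuming that gradient steps increase the norm. An averaged form of their assumption gives a bound from one checkpoint to any later time.

**Corollary 4.9 (Growing Norms).** *Suppose Assumption 4.1 holds, $\lambda=0$, $T$ is constant, and $\mathbb E\langle\theta_r,\nabla\mathcal L(\theta_r)\rangle\le0$ on $[s,t]$. With $g=\log(\rho_t/\rho_s)$,*
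$$
\mathcal D(s,t)\le\sqrt{g\;\frac{\bar{\mathcal L}_s-\bar{\mathcal L}_t-T(J_t-J_s)}{NT}}+C\Big(\frac{g\Lambda}{N}\Big)^{1/3}.
$$

If $J_t\ge J_s$, the information term can be dropped. The spectrum is then fixed once the *remaining* loss decrease is small compared with $NT/g$. The length of training enters only through the logarithm of the norm growth, so an early checkpoint can already have the final singular distribution.

The information term is needed in general. With $\mathcal L=0$, noise erodes the spectrum of a structured initialization at no cost in loss.

These results bound spectral motion by loss decrease. Zhang et al. propose the reverse relation, in which a stable spectrum holds the loss back. That relation fails in their own model. There $\mathcal L$ is the mean row-wise cross-entropy of the logits
$$
\mathrm{softmax}\big(XW_QW_K^\top X^\top/\sqrt d\big)\,XW_VW_C,
$$
and $W_C$ is fixed.

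**Proposition 4.10 (No Spectral Bottleneck).** *For every $d\ge2$ there are data, a readout $W_C$ and arbitrarily small initial weights with the following property. Gradient descent with any step size takes the loss from nearly $\log(d+1)$ to $0$, while all three singular distributions stay exactly constant.*

By continuity, no inequality $\Delta\mathcal L\le A\|\hat\Sigma_{t+1}-\hat\Sigma_t\|^p$ with nonrandom $A,p>0$ can hold almost surely under Gaussian initialization. The proof of Zhang et al. compares $\Delta\mathcal L$ with $\eta/\|W\|$, which is only an upper bound on the spectral variation.

## 5. Interpreting Pre-training Strategies via the Speed Limit

### 5.1 Learning Rate Schedule

Equation (1) models SGD with step $\eta$ and gradient noise of variance $\varsigma^2$ per coordinate. One step lasts time $\eta$, and $T=\eta\varsigma^2/2$. Step decay, warmup-stable-decay and cosine decay all give piecewise constant temperatures, so Theorem 4.3 covers them. At a fixed norm, dividing $\eta$ by ten divides the clock per step by one hundred and the thermal energy by ten.

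**Takeaway.** Lowering the learning rate slows the clock. It also lowers the loss decrease needed to permit spectral motion within one unit of clock.

### 5.2 Weight Decay

The coefficient $\lambda$ appears explicitly in neither $\tau$ nor $\Phi$. If weight decay holds $\rho^2$ near its loss-free value $T/\lambda$, then $\tau\approx\lambda(t-s)$. In the setting of Corollary 4.9, the clock instead grows at most logarithmically in time.

**Takeaway.** Weight decay keeps the clock running. This is consistent with the larger spectral variation that Zhang et al. measure when it is used.

### 5.3 Muon/Adam Optimizer

Let all matrices be $d\times d$ with $d\ge2$. Suppose the optimizer receives $G_j=\nabla\mathcal L(\theta_j)+\varsigma Z_j$, with independent standard Gaussian $Z_j$, and updates
$$
\theta_{j+1}=(1-h\lambda)\theta_j-\eta U_j .
$$
For AdamW, $U_j$ is the usual ratio of moment estimates, with fixed $0\le\beta_1<\sqrt{\beta_2}<1$ and no additive constant in the denominator. For Muon, it is the polar factor of each momentum buffer, with fixed momentum in $[0,1)$.

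**Proposition 5.1.** *Each of these optimizers has constants $\mu,\nu>0$, independent of $\mathcal L$, with the following property. Let $\eta\to0$ and $\varsigma\to\infty$ with $T=\eta\varsigma\nu/(2\mu)$ fixed, and put $h=\eta\mu/\varsigma$. Then $(\theta_{\lfloor t/h\rfloor})$ converges in law to the solution of (1) on bounded time intervals.*

The random variables bounded in Theorems 4.3 and 4.7 are almost surely continuous functions of the path. Their AdamW and Muon versions therefore converge in law to variables that obey those bounds.

Diffusion limits for Adam are known (Malladi et al., 2022), as is the linear response of noisy Muon (Chen et al., 2026; Xie, 2026). Appendix G proves the form needed here.

**Takeaway.** In this regime, the optimizer sets only the temperature and the unit of time.

## 6. Conclusion and Discussion

Under Langevin training, SoSD follows from the slowing of dissipation. Noise keeps the matrices moving, while a rapid change of their spectra requires a present loss decrease or the release of stored information. The bound is sharp and holds for every architecture.

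Three limitations remain. First, the link with the loss uses isotropic noise, whereas minibatch noise is generally anisotropic. The argument of Appendix B applies to any process that is Itô in both time directions with noise covariance at most $2T_tI$. In that generality, $\Phi$ must be replaced by the action in Lemma A.3, which we do not relate to the loss. Second, the motion certified by Theorem 4.7 comes from symmetries, so it need not reflect new learning. Third, we bound the speed of the spectrum and do not claim that it converges as $t\to\infty$.

## Appendix A. Proofs of Auxiliary Lemmas

Write $V=\mathcal L+\lambda\|\theta\|^2/2$ and $b_r=-\nabla V(\theta_r)$. Let $H_r$ be the differential entropy of $\theta_r$. Assumption 4.1 and Gronwall's inequality give $\mathbb E\sup_{r\le t}\|\theta_r\|^2<\infty$.

Let $S(\theta)=(\sigma(W^1),\dots,\sigma(W^m))$. Then $\|S(\theta)\|=\|\theta\|$, and Mirsky's inequality says that $S$ is $1$-Lipschitz.

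**Lemma A.1 (Time Reversal, after Föllmer).** *Under Assumption 4.1, the reversal of $(\theta_r)_{s\le r\le t}$ is an Itô process in its own filtration, with the same noise level. Its drift $\hat b_r$, indexed by the original time, is square integrable. With $u=(b-\hat b)/2$,*
$$
H_t-H_s=\int_s^t\frac{\mathbb E\langle u_r,u_r-b_r\rangle}{T_r}\,dr. \tag{3}
$$

*Proof.* We use the following case of Léonard (2012, Theorems 2.1 and 2.3). Let $R$ be the law of an SDE with Lipschitz drift $\beta^R$ and noise $\sqrt{2T_r}\,dB$, and suppose $\mathrm{KL}(P\|R)<\infty$. Then $P$ is the law of an Itô process with the same noise and an adapted drift $\beta^P$. Moreover, $\mathrm{KL}(P\|R)$ equals the divergence of the initial laws plus $\int\mathbb E_P\|\beta^P-\beta^R\|^2/(4T_r)\,dr$.

Let $P$ be the law of our path on $[s,t]$. Let $R$ be the driftless process started from $\mathcal N(0,vI)$, whose variance at time $r$ is $v_r=v+2\int_s^rT$. If $H_s$ is finite, Girsanov's theorem gives $\mathrm{KL}(P\|R)<\infty$.

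The reversal of $R$ has drift $-2T_r\theta/v_r$, and reversal preserves divergence. Hence $\hat b$ exists, and
$$
\mathrm{KL}\big(\theta_s\|\mathcal N(0,vI)\big)+\int_s^t\frac{\mathbb E\|b\|^2}{4T_r}dr
=\mathrm{KL}\big(\theta_t\|\mathcal N(0,v_tI)\big)+\int_s^t\frac{\mathbb E\|\hat b+2T_r\theta/v_r\|^2}{4T_r}dr .
$$
Taking $s=0$ first shows that every $H_t$ is finite.

The drift $\hat b$ does not depend on $v$. Letting $v\to\infty$ gives
$$
H_t-H_s=\int_s^t\frac{\mathbb E(\|\hat b\|^2-\|b\|^2)}{4T_r}\,dr .
$$
Finally, $\|\hat b\|^2-\|b\|^2=4\langle u,u-b\rangle$. ∎

**Lemma A.2 (Lyons–Zheng Decomposition).** *Let $x$ be an Itô process on $[s,t]$ in both time directions, with drifts $\beta$ and $\hat\beta$. For $f\in C^2$ and $r\in[s,t]$,*
$$
f(x_r)-f(x_s)=\int_s^r\Big\langle\nabla f(x),\frac{\beta-\hat\beta}2\Big\rangle+\frac12M_r-\frac12(\hat M_s-\hat M_r).
$$
*Here $M$ is a forward local martingale with $M_s=0$, and $\hat M$ is a backward one with $\hat M_t=0$. Each has the same total quadratic variation as $f(x)$.*

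*Proof.* Apply Itô's formula forward to $f(x_r)-f(x_s)$ and backward to $f(x_s)-f(x_r)$. The second-order terms agree, because quadratic variation does not depend on the direction of time. Subtract and divide by two. ∎

**Lemma A.3 (Dissipation Equals Action).** *Put $\gamma_r=\rho_r'/\rho_r$ and $w_r=u_r-\gamma_r\theta_r$. Then*
$$
\Phi(s,t)=\int_s^t\frac{\mathbb E\|w_r\|^2}{T_r}\,dr\le\int_s^t\frac{\mathbb E\|u_r\|^2}{T_r}\,dr .
$$

*Proof.* Apply Lemma A.2 to $\theta$, with $f=\mathcal L$ and with $f=\|\theta\|^2/2$. The martingales are square integrable by Assumption 4.1. So $\bar{\mathcal L}$ and $\rho$ are absolutely continuous, and almost everywhere
$$
\bar{\mathcal L}'=\mathbb E\langle\nabla\mathcal L,u\rangle,\qquad
\gamma\,\mathbb E\|\theta\|^2=\tfrac12\big(\mathbb E\|\theta\|^2\big)'=\mathbb E\langle\theta,u\rangle. \tag{4}
$$
Thus $\mathbb E\langle\theta,w\rangle=0$, which gives $\mathbb E\|w\|^2\le\mathbb E\|u\|^2$.

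The forward Itô formula gives $\tfrac12(\mathbb E\|\theta\|^2)'=\mathbb E\langle\theta,b\rangle+NT$. Comparing with (4), we get $\mathbb E\langle\theta,u-b\rangle=NT$. Therefore
$$
\begin{aligned}
\mathbb E\|w\|^2=\mathbb E\langle w,u\rangle
&=\mathbb E\langle w,u-b\rangle-\mathbb E\langle w,\nabla\mathcal L\rangle\\
&=\mathbb E\langle u,u-b\rangle-\gamma NT-\bar{\mathcal L}'+\gamma\,\mathbb E\langle\theta,\nabla\mathcal L\rangle .
\end{aligned}
$$
Divide by $T_r$ and integrate. By (3) and the identity $J_r=\frac N2\log(2\pi e\rho_r^2)-H_r$, the result is (2). ∎

**Lemma A.4 (Coding of Spectra).** *For each $\delta>0$ there is a countable family of codewords $z$, with weights $p(z)>0$ of total mass at most one, with the following property. Every $y=S(\theta)$ has a measurably chosen codeword $z(y)$ satisfying*
$$
\|y-z(y)\|^2+\delta^2\log\frac1{p(z(y))}\le C\Big(\delta^2\Lambda+(\delta^2\Lambda)^{2/3}\|y\|^{2/3}\Big).
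$$

*Proof.* For any probability measure $Q$, the monotone functions with values in $[0,1]$ can be covered by $e^{C/\epsilon}$ balls of radius $\epsilon$ in $L^2(Q)$ (van der Vaart and Wellner, 1996, Theorem 2.7.5).

Split the indices of each spectrum into blocks $I=\{2^j,\dots,2^{j+1}-1\}$, truncating the last block. There are $\Lambda$ blocks in all. Let $a_I$ be $2^{j/2}$ times the first entry of block $I$. Within one spectrum, monotonicity gives
$$
2^jy_{2^j}^2\le2\sum_{2^{j-1}<i\le2^j}y_i^2\qquad(j\ge1).
$$
Hence $\sum_Ia_I^2\le2\|y\|^2$.

Put $n_I=1+\lfloor a_I/\delta\rfloor$. Block $I$ is a monotone sequence of length at most $2^j$ with values in $[0,n_I\delta2^{-j/2}]$. Apply the covering bound with $Q$ uniform on $I$ and $\epsilon=n_I^{-2/3}$. These sequences have a net of Euclidean radius $\delta n_I^{1/3}$ and size $\mathcal M_I\le\exp(Cn_I^{2/3})$.

Encode each block by $n_I$ and a nearest net point. Give the resulting codeword the weight $\prod_I(2n_I^2\mathcal M_I)^{-1}$. These weights sum to at most one, because $\sum_n(2n^2)^{-1}<1$.

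The left side of the claim is now at most
$$
C\delta^2\sum_In_I^{2/3}\le C\delta^2\Big(\Lambda+\delta^{-2/3}\sum_Ia_I^{2/3}\Big).
$$
By Hölder's inequality, the last sum is at most $\Lambda^{2/3}(2\|y\|^2)^{1/3}$. ∎

**Lemma A.5 (Moments).** *Suppose $T$ is constant, $\lambda>0$, $\theta_0$ is a nondegenerate Gaussian, and $\nabla\mathcal L$ has polynomial growth. Then every moment of $\theta_t$ is bounded uniformly in $t$. In particular, Assumption 4.1 holds.*

*Proof.* Constants in this proof may depend on the problem. The probability measure $\pi\propto e^{-V/T}$ is invariant, and its density is at most $Ce^{-\lambda\|\theta\|^2/(2T)}$. On the set $\{V\le y\}$, the initial density is at most $Ce^{y/T}\pi$. Hence
$$
\mathbb P(\|\theta_t\|>a)\le\mathbb P(V(\theta_0)>y)+Ce^{y/T}\,\pi(\|\theta\|>a).
$$
Take $y=\lambda a^2/4$. Since $V(\theta_0)$ has all moments, both terms decay faster than any power of $a$. ∎

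## Appendix B. Proof of Theorem 4.3

Lemma A.3 gives $\Phi\ge0$. Set $x_r=\theta_r/\rho_r$, so that $\mathbb E\|x_r\|^2=N$. Since $\|y\|\sin\angle(y,y')\le\|y-y'\|$,
$$
N\mathcal D^2\le\mathbb E\sup_{s\le r\le t}\|S(x_r)-S(x_s)\|^2. \tag{5}
$$

**Part 1: scalar test functions.** The process $x$ has noise $\sqrt{2T_r}\,\rho_r^{-1}dB$. Its forward drift is $(b-\gamma\theta)/\rho$ and its backward drift is $(\hat b+\gamma\theta)/\rho$. Half their difference is $w/\rho$.

Take the code of Lemma A.4 with $\delta=\sqrt\tau$. For each codeword $z$, mollify $x\mapsto\|S(x)-z\|$ to obtain a smooth $1$-Lipschitz function $f_z$ within $\delta$ of it. Apply Lemma A.2 to these countably many functions. Almost surely, for all $z$ and $r$,
$$
f_z(x_r)-f_z(x_s)\le\int_s^t\frac{\|w\|}{\rho}+Y_z,\qquad Y_z=\tfrac12\sup|M^z|+\sup|\hat M^z|. \tag{6}
$$

Both martingales have quadratic variation at most $2\tau$. If $Y_z>y$, then one of the two suprema exceeds $2y/3$. The exponential maximal inequality therefore gives
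$$
\mathbb P(Y_z>y)\le4e^{-y^2/(9\tau)},\qquad\text{so}\qquad \mathbb E\,e^{Y_z^2/(18\tau)}\le5 .
$$

**Part 2: selecting the test function.** Let $Z=z(S(x_s))$ and $\xi=\|S(x_s)-Z\|$. The index $Z$ may depend on the martingales in any way. By Jensen's inequality,
$$
\mathbb E\Big[\frac{Y_Z^2}{18\tau}-\log\frac1{p(Z)}\Big]\le\log\mathbb E\sum_zp(z)\,e^{Y_z^2/(18\tau)}\le\log5 .
$$
Combine this with Lemma A.4 and $\mathbb E\|x_s\|^{2/3}\le N^{1/3}$ to get
$$
\mathbb E\big[Y_Z^2+\xi^2\big]+\delta^2\le C\big(\tau\Lambda+(\tau\Lambda)^{2/3}N^{1/3}\big). \tag{7}
$$

**Part 3: conclusion.** By the triangle inequality and (6),
$$
\begin{aligned}
\|S(x_r)-S(x_s)\|&\le\|S(x_r)-Z\|+\xi\\
&\le f_Z(x_r)-f_Z(x_s)+2\xi+2\delta\\
&\le\int_s^t\frac{\|w\|}\rho+Y_Z+2\xi+2\delta .
\end{aligned}
$$
Cauchy–Schwarz and Lemma A.3 give
$$
\mathbb E\Big(\int_s^t\frac{\|w\|}\rho\Big)^2\le\Big(\int_s^t\frac{T}{\rho^2}\Big)\Big(\int_s^t\frac{\mathbb E\|w\|^2}{T}\Big)=\tau\Phi .
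$$
Write $a=\tau\Lambda/N$. Minkowski's inequality, (5) and (7) yield
$$
\mathcal D\le\sqrt{\tau\Phi/N}+C\big(a+a^{2/3}\big)^{1/2}.
$$
For $a\le1$ this is the claim. For $a>1$ the claim follows from $\mathcal D\le1$. ∎

## Appendix C. Proof of Theorem 4.4

**Part 1.** Take $\lambda=0$, $\mathcal L=\frac12\|W-M\|^2$ and $W_0\sim\mathcal N(M_0,TI)$. Here $M_0$ and $M$ are non-proportional diagonal matrices with positive decreasing entries. Then $W_r\sim\mathcal N(M_r,TI)$, where $M_r=M+e^{-r}(M_0-M)$.

Let $v_r$ be the component of $M_r'$ orthogonal to $M_r$. Consider the window $[0,t]$ and let $T\to0$. The entropy is constant in time, so the definitions give
$$
T\Phi\to\int_0^t\|v_r\|^2dr,\qquad
\frac{\tau}{NT}\to\int_0^t\frac{dr}{\|M_r\|^2},\qquad
\mathcal D\to\sup_{r\le t}\sin\angle(M_0,M_r).
$$
The remainder term of Theorem 4.3 tends to zero. As $t\to0$, the limits of $\mathcal D$ and of $\sqrt{\tau\Phi/N}$ both equal $(1+o(1))\,t\|v_0\|/\|M_0\|$.

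**Part 2.** Let $K=\lfloor\frac14\log_{16}d\rfloor$ and $n=qK$. For $1\le i\le q$ and $1\le j\le K$, let $E_{ij}$ be the diagonal matrix equal to $4^{-j}$ on a block of $16^j$ coordinates and zero elsewhere. Choose the blocks disjoint. This is possible for large $d$, since their total size is at most $2d^{11/12}$.

The matrices $E_{ij}$ are orthonormal. Let $P$ be the projection onto their span, and set
$$
M=A\sum_{i,j}(q+i)E_{ij},\qquad \mathcal L(W)=\tfrac12\|PW-M\|^2+\tfrac\beta2\|W-PW\|^2 .
$$
Here $A$ is a large absolute constant and $\beta\ge1$ is chosen large depending on $d$.

Take $T=1$ and $\lambda=0$, start from the invariant Gaussian law, and use the window $[0,1]$. Then $\Phi=0$ and $\mathbb E\|W_0\|^2\asymp Kq^3$. Hence
$$
\frac{\tau\Lambda}N=\frac{\Lambda}{\mathbb E\|W_0\|^2}\asymp q^{-3}.
$$

Write $PW_0=M+\sum g_{ij}E_{ij}$, where $g$ is standard Gaussian. Let $\tilde g$ be $g$ clipped coordinatewise to $[-A/4,A/4]$. The values $(A(q+i)+\tilde g_{ij})4^{-j}$ are positive, and their order does not depend on $\tilde g$. On the clipped matrices, $\sigma$ therefore agrees with a fixed linear isometry $\iota$ that permutes the diagonal. By Mirsky's inequality,
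$$
\|\sigma(W_0)-\iota(PW_0)\|\le2\|g-\tilde g\|+\|W_0-PW_0\| .
$$
For large $A$ and $\beta$, the right side has $L^2$ norm at most $0.1\sqrt n$.

Given $W_1$, the vector $g$ has covariance $(1-e^{-2})I$. It follows that
$$
\mathbb E\operatorname{tr}\operatorname{Cov}\big(\sigma(W_0)\mid W_1\big)\ge\big(\sqrt{1-e^{-2}}-0.1\big)^2n\ge0.67\,n .
$$
Given $W_1$, the matrix $W_0$ is Gaussian with covariance at most $I$. By the Gaussian Poincaré inequality, the conditional variance of $\sigma(W_0)$ in any one direction is at most $1$.

The mean squared distance from $\sigma(W_0)$ to the line through $\sigma(W_1)$ is thus at least $0.67n-1\ge n/6$. Therefore $\mathcal D^2\ge c\,n/(Kq^3)=c/q^2$. ∎

## Appendix D. Proof of Theorem 4.7

**Part 1: reduction to an equivariant function.** Put $\hat W=W/\|W\|$, with $\hat W=0$ if $W=0$, and let $g(\theta)=\hat W\otimes\hat W$. The group $O(k)$ acts on the two row indices of $g$ by $R\otimes R$. Let $\Pi$ project these two indices onto the invariant vector $k^{-1/2}\sum_ie_i\otimes e_i$.

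We have $\|\Pi g\|=\|\hat W^\top\hat W\|/\sqrt k\le1/\sqrt k$. Define
$$
\Psi(r,\theta)=\mathbb E\big[(1-\Pi)g(\theta_t)\mid\theta_r=\theta\big].
$$
Since $\cos^2\angle(W_s,W_t)=\langle g(\theta_s),g(\theta_t)\rangle$,
$$
\mathbb E\cos^2\angle(W_s,W_t)\le\frac1k+\big(\mathbb E\|\Psi(s,\theta_s)\|^2\big)^{1/2}. \tag{8}
$$

The function $\Psi$ has norm at most $1$, and $\Pi\Psi=0$. For $r<t$ it is smooth in $\theta$ and solves the backward Kolmogorov equation, by parabolic regularity. Equation (1) commutes with the orthogonal map $\Theta\mapsto R\Theta$, so $\Psi(r,R\theta)=(R\otimes R)\Psi(r,\theta)$.

**Part 2: a gradient lower bound.** Let $A$ range over the orthonormal matrices $(e_ie_j^\top-e_je_i^\top)/\sqrt2$ with $i<j$. Differentiating the equivariance gives
$$
D\Psi[A\Theta]=(A\otimes I+I\otimes A)\Psi .
$$
Let $F$ swap the two row indices. Direct summation gives $\sum_AA^2=-\frac{k-1}2I$ and $\sum_AA\otimes A=\frac12(k\Pi-F)$. Hence
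$$
-\sum_A(A\otimes I+I\otimes A)^2=(k-1)I-k\Pi+F .
$$
This operator is at least $k-2$ on the kernel of $\Pi$. The linear map $A\mapsto A\Theta$ has norm at most $\|\Theta\|_{\rm op}$. Therefore
$$
(k-2)\|\Psi\|^2\le\sum_A\|D\Psi[A\Theta]\|^2\le\|\Theta\|_{\rm op}^2\,\|D\Psi\|^2. \tag{9}
$$

**Part 3: decay.** The process $\Psi(r,\theta_r)$ is a martingale, so its squared norm has drift $2T_r\|D\Psi\|^2$. Put
$$
Q_r=2(k-2)\int_s^r\frac{T}{\|\Theta\|_{\rm op}^2}.
$$
This is finite, because the path law is absolutely continuous with respect to a Brownian one and so $\Theta$ never vanishes.

By (9), $e^{-Q_r}\|\Psi(r,\theta_r)\|^2$ is a bounded submartingale. Letting $r\uparrow t$ gives
$$
\mathbb E\|\Psi(s,\theta_s)\|^2\le\mathbb Ee^{-Q_t}\le e^{-1}\,\mathbb E[1/Q_t].
$$
By Cauchy–Schwarz,
$$
\tau^2\le\Big(\int_s^t\frac T{\|\Theta\|^2_{\rm op}}\Big)\Big(\int_s^t\frac{T\|\Theta\|_{\rm op}^2}{\rho^4}\Big).
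$$
The last factor has mean at most $N\tau/\kappa$. Thus $\mathbb E[1/Q_t]\le N/(2(k-2)\kappa\tau)$. Since $2e(k-2)\ge k$, substitution in (8) finishes the proof. ∎

## Appendix E. Proofs of Theorem 4.8 and Corollary 4.9

**Theorem 4.8.** By Lemma A.5, Assumption 4.1 holds and $\rho_t$ is bounded. Hence $\tau(0,\infty)=\infty$, and there are infinitely many windows.

By (4), $\mathbb E\langle u,b\rangle=-(\mathbb EV)'$. Lemma A.3 and (3) then give
$$
\Phi(0,t)\le H_t-H_0+\frac{\mathbb EV(\theta_0)-\mathbb EV(\theta_t)}T=\frac{\bar{\mathcal L}_0-\bar{\mathcal L}_t}T+K_0-K_t,
$$
where $K_t=\mathrm{KL}\big(\theta_t\,\|\,\mathcal N(0,(T/\lambda)I)\big)\ge0$. Since $\Phi$ is additive and nonnegative, part 1 follows.

On a slow window,
$$
\frac{\tau\Phi}N\le\varepsilon^2,\qquad \frac{\tau\Lambda}N=\frac{\Lambda}{k\kappa\varepsilon^2},\qquad \frac N{k\kappa\tau}=\varepsilon^2 .
$$
Theorems 4.3 and 4.7 give part 2. ∎

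**Corollary 4.9.** Itô's formula gives $\rho\rho'=T-\mathbb E\langle\theta,\nabla\mathcal L\rangle/N\ge T$. Thus $\rho'/\rho\ge T/\rho^2>0$, and so $\tau\le g$. The rescaling term in (2) is nonpositive, so
$$
T\Phi\le\bar{\mathcal L}_s-\bar{\mathcal L}_t-T(J_t-J_s).
$$
Now apply Theorem 4.3. ∎

## Appendix F. Proof of Proposition 4.10

Use $n=d+1$ tokens and $n$ classes, and give token $i$ the label $i$. Choose $X\in\mathbb R^{n\times d}$ with $X^\top X=I$ and $XX^\top=I-\mathbf 1\mathbf 1^\top/n$. Put $W_C=X^\top$.

For a permutation matrix $P$, the matrix $R=X^\top PX$ is orthogonal and satisfies $PX=XR$. Conjugating all three weights by $R$ conjugates the logits by $P$, which preserves the loss.

Hence, when the three weights are multiples of $I$, each gradient commutes with every such $R$. These matrices form the standard representation of the symmetric group, which is absolutely irreducible. So each gradient is a multiple of $I$.

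Start from $W_Q=W_K=qI$ and $W_V=vI$, with $q,v>0$. On multiples of $I$, the loss depends on the query and key scalars only through their product. Gradient descent therefore preserves this form. Direct evaluation gives
$$
\mathcal L=\log\big(1+d\,e^{-v\alpha(q)}\big),\qquad \alpha(q)=\frac{e^{q^2/\sqrt d}-1}{e^{q^2/\sqrt d}+d}.
$$

The loss is strictly decreasing in $q$ and $v$, so both increase at each step. The increment of $v$ is $\eta\alpha/(e^{v\alpha}+d)$, which would be bounded below if $v$ stayed bounded. Thus $v\to\infty$ and $\mathcal L\to0$.

For small initial $q$ and $v$, the initial loss is close to $\log(d+1)$. All three singular distributions are uniform at every step. ∎

## Appendix G. Proof of Proposition 5.1

Constants here may depend on $N$ and on the optimizer. Both update rules are invariant under rescaling the gradients, so $U_j$ is a function of $\Xi_i=G_i/\varsigma$ for $i\le j$. We first work under the measure $\mathbb Q$ that makes the $\Xi_i$ independent standard Gaussians.

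**Part 1: fading memory.** Let $U^\circ_j$ be the stationary update computed from an infinite past. It is bounded. For Adam this follows from Cauchy–Schwarz and $\beta_1^2<\beta_2$.

Replacing the inputs older than $j$ steps by zeros or by independent copies changes the momentum buffer by a geometrically small amount in $L^2$. The same holds for the square root of Adam's second-moment buffer.

Outside an event of probability $O(\delta)$, the update changes by at most $O(1/\delta)$ times the change in these buffers. For Adam, exclude the event that some current input has modulus below $\delta$. For Muon, exclude the event that a Gaussian buffer has least singular value below $\delta$, and use the bound of Li (1995):
$$
\|\mathrm{polar}(M)-\mathrm{polar}(M')\|\le\frac{2\|M-M'\|}{\sigma_{\min}(M)+\sigma_{\min}(M')}.
$$
Choosing $\delta$ to decay at a slower geometric rate shows that the dependence on old inputs decays geometrically in $L^2$. The same is true of $U_j-U_j^\circ$, including Adam's bias corrections.

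**Part 2: the limit under $\mathbb Q$.** The update is odd, so it has mean zero. It is equivariant under signed permutations of the rows and columns of each matrix. Its long-run covariance, and its long-run cross-covariance with $\Xi$, are therefore $\nu I$ and $\mu I$, where
$$
\nu=\frac1N\sum_{j\in\mathbb Z}\mathbb E\langle U_0^\circ,U_j^\circ\rangle,\qquad
\mu=\frac1N\sum_{j\ge0}\mathbb E\langle U_0^\circ,\Xi_{-j}\rangle .
$$

Write the momentum buffer as $M=\sum_ja_j\Xi_{-j}$, with $a_j\ge0$ and $a_0>0$. For Adam with second-moment buffer $v$, conditioning on the moduli of the inputs shows that each coordinate contributes $a_j\mathbb E[\Xi_{-j}^2/\sqrt v]$ to the $j$-th term. For Muon, conditioning on $M$ shows that each matrix contributes $a_j\mathbb E\|M\|_*/\sum_ia_i^2$. Hence $\mu>0$, and $\nu\ge\mu^2$ by Cauchy–Schwarz.

The functional central limit theorem holds for square-integrable functions of an i.i.d. sequence whose finite-window approximation errors are summable in $L^2$ (Billingsley, 1968, Theorem 21.1). It gives
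$$
\Big(\eta\sum_{j<t/h}U_j,\ \ \varsigma^{-1}\sum_{j<t/h}\Xi_j\Big)\Rightarrow(X_t,Y_t).
$$
The limit is a Brownian pair with $\operatorname{Cov}X_t=2Tt\,I$ and $\operatorname{Cov}(X_t,Y_t)=tI$. The parameter recursion is linear in the updates. So the parameters converge jointly with this pair to the solution of $d\theta=-\lambda\theta\,dt-dX$.

**Part 3: restoring the loss.** The true law has density
$$
\exp\sum_{j<t/h}\Big(\frac{\langle\nabla\mathcal L(\theta_j),\Xi_j\rangle}{\varsigma}-\frac{\|\nabla\mathcal L(\theta_j)\|^2}{2\varsigma^2}\Big)
$$
with respect to $\mathbb Q$.

Stochastic integrals converge whenever adapted integrands converge jointly with martingale integrators of bounded expected quadratic variation (Kurtz and Protter, 1991, Theorem 2.2). The density therefore converges, jointly with the path, to the stochastic exponential of $\int\langle\nabla\mathcal L(\theta),dY\rangle$. This exponential has mean one, because (1) does not explode.

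By Le Cam's third lemma, the true path laws converge to the limit law weighted by this exponential. By Girsanov's theorem and $\operatorname{Cov}(X_t,Y_t)=tI$, the weighting gives $X$ the drift $\nabla\mathcal L(\theta)$. The resulting equation is (1). ∎
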